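# RANKING AND SELECTION WITH CONTINUOUS INPUT PARAMETERS: THE POSTERIOR RATE OF THE MOST PROBABLE BEST OVER A COMPACT CLASS OF MEAN SURFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian ranking and selection (R&S) when one budget pays for both input data and simulation. The exponential rate at which the posterior preference of the most probable best (MPB) approaches one is known when the mean surfaces are given or the input parameter takes finitely many values. We remove both restrictions. For normal outputs with known variances and a prior on a compact class of continuous surfaces, we find the exact rate under every sequential sampling rule. For identifiable input models, we give a rule attaining the largest rate. For Hölder classes of order $s$ and nondegenerate instances, we then measure how much of the known-surface rate is lost when a replication has small cost $c$. If $s>2$, the loss is $(\kappa+o(1))\sqrt c$ with explicit $\kappa$, in every dimension. If $s\le2$, we determine the order of the loss and show that this expansion fails in dimension two or more.

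## 1 INTRODUCTION

A simulation model can mislead its user in two ways: its input distributions are fitted to limited data, and its mean outputs are estimated from limited replications. Both errors can be reduced at a price. Real-world observations are usually expensive and replications comparatively cheap, so one would like to know how much simulation is needed to extract the full value of the data, and at which input parameters to run it.

We examine these questions for an R&S problem whose solutions share parametric input models. Progress is measured by the posterior probability that a solution is optimal, called its posterior preference. The solution with the largest preference is the *most probable best* of Kim et al. (2021).

Several authors divide a budget between data and simulation. Wu and Zhou (2019), Xu et al. (2020), and Wang and Zhou (2025) base the division on asymptotic normality. Ungredda et al. (2022) compare values of information under a Gaussian process model.

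Our starting point is Kim and Song (2022). Their Theorem 2 gives the exponential rate at which the MPB's preference tends to one when the mean surfaces are known. Their Theorem 5 bounds a joint rate for data and simulation when the input parameter lies in a finite set. Song and Kim (2025) obtain an exact joint rate, again for a finite set. For a continuous parameter, they combine their algorithm with kernel ridge regression and prove strong consistency. Refining the grid does not supply the missing rate, because the finite-set rates then tend to zero (Section 3).

We place a prior on the mean surfaces and allow simulation anywhere in the parameter space. Outputs are normal with known variances throughout. Our results are as follows.

* If the prior on the surfaces has compact support, Theorem 1 gives the exact rate under every sequential rule. It contains Theorem 2 of Kim and Song (2022), and on a finite set it reduces to the rate function of Song and Kim (2025). Some restriction on the prior is necessary (Proposition 1).
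* For identifiable input models, Theorem 2 shows that the best rate is positive and is attained without knowledge of the true parameter or surfaces.
* Theorem 3, our main result, compares the best rate with the known-surface rate as the replication cost $c$ tends to zero. It applies to Hölder classes of order $s$ under a nondegeneracy condition. For $s>2$, the loss is $(\kappa+o(1))\sqrt c$ whatever the parameter dimension $d$. For $d\ge2$, this expansion holds only if $s>2$. Spreading simulation uniformly loses order $c^{1/(2+d/s)}$.

Several of our tools are borrowed. Theorem 1 adapts the Laplace-type argument that Russo (2020) uses for finitely many arms. The max-min program and its plug-in solution follow Chernoff (1959); see Kiefer and Sacks (1963) for infinite sets of states and experiments. Local polynomials and bump functions are standard in nonparametric estimation (Tsybakov 2009). Covering near-critical regions at dyadic scales is familiar from global optimization, as is the disappearance of the dimension when smoothness matches curvature (Bubeck et al. 2011; Bachoc et al. 2021).

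Section 2 sets up the model, and Section 3 derives the rate. Section 4 presents the sampling rule. Section 5 quantifies the cost of learning the surfaces, and Section 6 works through an example. The appendices contain the proofs.

## 2 PROBLEM FORMULATION

There are $k\ge2$ solutions and $L$ independent data sources. Source $\ell$ produces i.i.d. observations $Z^\ell_1,Z^\ell_2,\dots$ with density $f^\ell_{\theta_0^\ell}$, each at cost $c_\ell>0$. The unknown vector $\theta_0=(\theta_0^1,\dots,\theta_0^L)$ lies in $\Theta=\prod_\ell\Theta^\ell\subset\mathbb R^d$. Solution $i$ has mean surface $y_i:\Theta\to\mathbb R$, and we seek $i_0:=\arg\min_i y_i(\theta_0)$. Write
$$D_\ell(\theta):=\mathsf D_{\rm KL}(\theta_0^\ell\,\|\,\theta^\ell)/c_\ell,\qquad \mathbf D:=(D_1,\dots,D_L)^\top$$
for the Kullback-Leibler divergences per unit cost. The first assumption collects the conditions of Kim and Song (2022) that we need.

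**Assumption 1** The set $\Theta$ is compact and is the support of the prior $\pi_0$. Each $y_i$ is continuous, and $i_0$ is unique. For each $\ell$, the density $f^\ell_{\theta^\ell}(z)$ is jointly measurable, $D_\ell$ is finite and continuous, and the class $\{\log(f^\ell_{\theta^\ell}/f^\ell_{\theta_0^\ell}):\theta^\ell\in\Theta^\ell\}$ is Glivenko-Cantelli under $f^\ell_{\theta_0^\ell}$.

**Assumption 2** A replication of Solution $i$ at $x\in\Theta$ costs $c>0$. Given the past, its output is normal with mean $y_i(x)$ and variance $\lambda_i^2(x)$, where $\lambda_i$ is known, positive, and continuous.

Equip $C(\Theta)^k$ with the supremum norm $\|\cdot\|$. Uncertainty about $y=(y_1,\dots,y_k)$ is described by a prior $\pi_0^Y$ on this space, with support $\mathcal Y$.

**Assumption 3** The set $\mathcal Y$ is compact and contains $y$.

For example, $\mathcal Y$ may consist of all surfaces obeying given bounds on their values and Lipschitz constants. Known surfaces correspond to $\mathcal Y=\{y\}$.

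A *state* is a pair $\omega=(\theta,\eta)\in\Omega:=\Theta\times\mathcal Y$. The true state is $\omega_0=(\theta_0,y)$, and all almost-sure statements refer to it. The favorable set of Solution $i$ is $\Omega_i:=\{(\theta,\eta):\eta_i(\theta)=\min_j\eta_j(\theta)\}$. The adversarial set $A:=\Omega\setminus\Omega_{i_0}$ is open in $\Omega$, and we exclude the trivial case $A=\emptyset$.

A *sampling rule* repeatedly selects either a source or a pair $(i,x)$, using past observations and possibly independent randomization. Let $\Pi_T$ be the posterior obtained from $\Pi_0:=\pi_0\otimes\pi_0^Y$ and the observations completed within budget $T$. The MPB and its posterior preference are
$$i_T^*\in\arg\max_i\Pi_T(\Omega_i),\qquad P_T^*:=\max_i\Pi_T(\Omega_i).$$

A *design* $(\beta,\alpha)$ consists of a vector $\beta\in\mathbb R_+^L$ and finite measures $\alpha_1,\dots,\alpha_k$ on $\Theta$. It is *feasible* if $\mathbf 1^\top\beta+c|\alpha|\le1$, where $|\alpha|:=\sum_i\alpha_i(\Theta)$. Every rule generates a feasible design $(\beta_T,\alpha_T)$ at budget $T$. Here $\beta_{\ell,T}=c_\ell m_\ell/T$, with $m_\ell$ the data size of Source $\ell$, and $\alpha_{i,T}$ places mass $1/T$ at the location of each replication of Solution $i$.

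## 3 CONVERGENCE RATE OF THE POSTERIOR PREFERENCE

The information that a design provides against a state is
$$I(\beta,\alpha;\theta,\eta):=\beta^\top\mathbf D(\theta)+V(\alpha;\eta-y),\qquad V(\alpha;u):=\sum_{i=1}^k\int_\Theta\frac{u_i(x)^2}{2\lambda_i^2(x)}\,\alpha_i(dx).$$
Define $R(\beta,\alpha):=\inf_{\omega\in A}I(\beta,\alpha;\omega)$.

**Theorem 1** Suppose Assumptions 1–3 hold. Under every sampling rule, almost surely,
$$-\frac1T\log(1-P_T^*)=R(\beta_T,\alpha_T)+o(1)\quad\text{as }T\to\infty.\tag{1}$$
Moreover, almost surely on the event $\{\liminf_TR(\beta_T,\alpha_T)>0\}$, we have $i_T^*=i_0$ for all large $T$.

The sampling ratios need not converge. To relate (1) to earlier results, define
$$\Delta(\theta):=\min_{j\ne i_0}y_j(\theta)-y_{i_0}(\theta),\qquad g(\beta):=\inf_{\theta:\,\Delta(\theta)<0}\beta^\top\mathbf D(\theta).$$
If $\mathcal Y=\{y\}$, then $R(\beta,\alpha)=g(\beta)$, and convergent ratios give Theorem 2 of Kim and Song (2022). In general $R(\beta,\alpha)\le g(\beta)$, since $y\in\mathcal Y$.

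Suppose instead that $\Theta$ is finite and $\mathcal Y=[-M,M]^{k|\Theta|}$ has $y$ in its interior. Minimizing over $\eta$ gives
$$R(\beta,\alpha)=\min_{\theta\in\Theta}\left\{\beta^\top\mathbf D(\theta)+1\{\Delta(\theta)\ge0\}\min_{i\ne i_0}\frac{(y_i(\theta)-y_{i_0}(\theta))^2}{2\left(\lambda_i^2(\theta)/\alpha_i(\theta)+\lambda_{i_0}^2(\theta)/\alpha_{i_0}(\theta)\right)}\right\}.\tag{2}$$
This is the rate function in Theorem 2 of Song and Kim (2025) for normal outputs. Their criterion differs from ours in that it averages over simulation error instead of placing a prior on the means.

Formula (2) also explains why grids do not reach the continuous problem. If $N$ grid points satisfy $\max_\ell D_\ell\le\delta$, one of them receives simulation mass at most $1/(cN)$. Hence $R\le\delta+O(1/(cN))$, and the rate vanishes as the grid becomes dense around $\theta_0$. The same obstruction arises when the prior assumes nothing beyond continuity.

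**Proposition 1** Suppose Assumptions 1 and 2 hold, $\theta_0$ is not an isolated point of $\Theta$, and $\mathcal Y=C(\Theta)^k$. Under every sampling rule, $T^{-1}\log(1-P_T^*)\to0$ almost surely.

## 4 RATE-OPTIMAL DATA COLLECTION AND SIMULATION

Theorem 1 leads to the allocation problem
$$\Gamma(c):=\sup\{R(\beta,\alpha):\ \mathbf 1^\top\beta+c|\alpha|\le1\}.\tag{3}$$
This problem is infinite-dimensional and depends on $\omega_0$. Algorithm 1 replaces it with a sequence of finite linear programs (LPs). Its input is a dense sequence $(x_1,\eta^1),(x_2,\eta^2),\dots$ in $\Omega$. Independent draws from $\Pi_0$ are dense with probability one.

**Algorithm 1** Sequential allocation. For stages $r=1,2,\dots$:

1. Collect $r$ observations from each source. Run $r$ replications at each $(i,x_b)$ with $b\le r$, and call their average $\widehat y_i(x_b)$.
2. Using all input data so far, set $F_\ell(\theta):=(c_\ell m_\ell)^{-1}\sum_{j\le m_\ell}\log f^\ell_{\theta^\ell}(Z_j^\ell)$. Let $\widehat\theta$ maximize $\sum_\ell F_\ell$ over $x_1,\dots,x_r$. Put $\widehat D_\ell:=F_\ell(\widehat\theta)-F_\ell$ and $\widehat i:=\arg\min_i\widehat y_i(\widehat\theta)$.
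3. Maximize $C$ over $\beta\ge0$ and $\alpha_{ib}\ge0$, subject to $\mathbf 1^\top\beta+c\sum_{i,b}\alpha_{ib}=1$ and
$$C\le\beta^\top\widehat{\mathbf D}(x_a)+\sum_{i=1}^k\sum_{b=1}^r\alpha_{ib}\frac{(\eta_i^a(x_b)-\widehat y_i(x_b))^2}{2\lambda_i^2(x_b)}$$
for every $a\le r$ with $(x_a,\eta^a)\notin\Omega_{\widehat i}$. If there is no such $a$, take any allocation meeting the budget constraint.
4. Collect $\lceil r^3\beta_\ell/c_\ell\rceil$ observations from Source $\ell$, and run $\lceil r^3\alpha_{ib}\rceil$ replications at $(i,x_b)$.

Let $T_\delta:=\inf\{T:P_T^*\ge1-\delta\}$ be the budget needed to reach posterior confidence $1-\delta$.

**Theorem 2** Suppose Assumptions 1–3 hold and $D_\ell(\theta)>0$ whenever $\theta^\ell\ne\theta_0^\ell$. Then $0<\Gamma(c)<\infty$, and every sampling rule satisfies, almost surely,
$$\limsup_{T\to\infty}-\frac1T\log(1-P_T^*)\le\Gamma(c),\qquad\liminf_{\delta\to0}\frac{T_\delta}{\log(1/\delta)}\ge\frac1{\Gamma(c)}.$$
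Under Algorithm 1, almost surely, both limits exist, both bounds hold with equality, and $i_T^*=i_0$ for all large $T$.

Algorithm 1 serves to show that $\Gamma(c)$ is attainable. We make no claim about its performance at small budgets.

## 5 THE COST OF LEARNING THE MEAN SURFACES

With known surfaces, the optimal rate is the value of the program of Kim and Song (2022),
$$\Gamma_0:=\max\{g(\beta):\ \beta\ge0,\ \mathbf 1^\top\beta\le1\}.\tag{4}$$
Thus $\Gamma_0-\Gamma(c)$ is the unavoidable loss from having to learn the surfaces. We evaluate it when simulation is cheap.

### 5.1 Regularity Conditions

For $s>0$, let $p=\lceil s\rceil-1$. Define $\|u\|_{C^s}$ as the largest of the supremum norms of the partial derivatives of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$. Thus $s=1$ describes Lipschitz functions, and $s=2$ describes functions with Lipschitz gradients. Put $\mathbb B_s:=\{u\in C(\Theta)^k:\max_i\|u_i\|_{C^s}\le1\}$.

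**Assumption 4** The set $\Theta$ is a box with nonempty interior, and $y+h\mathbb B_s\subset\mathcal Y\subset y+H\mathbb B_s$ for some $0<h\le H$.

The inclusions hold whenever $\mathcal Y$ is a Hölder ball about zero whose radius exceeds $\max_i\|y_i\|_{C^s}$. The next assumption imposes the usual second-order sufficient conditions on the inner problem in (4).

**Assumption 5** The set $\{\Delta<0\}$ is nonempty, and (4) has a unique solution $\beta^*$. The function $D_*:=\beta^{*\top}\mathbf D$ has finitely many minimizers $\theta_1,\dots,\theta_J$ on $\{\Delta\le0\}$, all interior to $\Theta$. For each $1\le a\le J$:

(a) exactly one solution $j_a$ attains the minimum defining $\Delta(\theta_a)$, and $\Delta,D_1,\dots,D_L$ are twice continuously differentiable near $\theta_a$;

(b) $\nabla D_*(\theta_a)=-\mu_a\nabla\Delta(\theta_a)\ne0$ for some $\mu_a>0$;

(c) the Hessian of $D_*+\mu_a\Delta$ at $\theta_a$ is positive definite on the subspace orthogonal to $\nabla\Delta(\theta_a)$.

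By (b), $\Delta(\theta_a)=0$ and $\theta_a$ lies in the closure of $\{\Delta<0\}$. It follows that $D_*(\theta_a)=\Gamma_0>0$ and $\mathbf 1^\top\beta^*=1$. Define
$$Q:=\Big\{q\in\mathbb R_+^J:\ \sum_aq_a=1,\ \ \sum_aq_aD_\ell(\theta_a)\le\Gamma_0\text{ for all }\ell\Big\}.$$
This is the set of dual solutions of (4), and Appendix B shows that it is nonempty. Finally, let
$$\Lambda_a:=\lambda_{i_0}(\theta_a)+\lambda_{j_a}(\theta_a),\qquad\kappa:=\sqrt{2\Gamma_0}\,\max_{q\in Q}\sum_{a=1}^J\sqrt{q_a}\,\mu_a\Lambda_a.$$

### 5.2 A Threshold at Two Derivatives

Let $\Gamma^{\rm u}(c)$ be the value of (3) when each $\alpha_i$ must be a multiple of Lebesgue measure. The symbol $\asymp$ means that the ratio of the two sides is bounded above and below by positive constants for small $c$.

**Theorem 3** Suppose Assumptions 1–5 hold, and let $c\to0$ with everything else fixed.

(a) If $s>2$, then
$$\Gamma(c)=\Gamma_0-\kappa\sqrt c+o(\sqrt c).\tag{5}$$

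(b) If $0<s\le2$, then
$$\Gamma_0-\Gamma(c)\asymp c^{1/(2+\rho)},\qquad\rho:=(d-1)\Big(\frac1s-\frac12\Big)+\max\Big\{\frac1s-1,\,0\Big\}.$$
If $s=2$ and $d\ge2$, then also $\liminf_{c\to0}(\Gamma_0-\Gamma(c))/\sqrt c>\kappa$.

(c) For every $s>0$, $\ \Gamma_0-\Gamma^{\rm u}(c)\asymp c^{1/(2+d/s)}$.

In particular, for $d\ge2$, (5) holds if and only if $s>2$.

The proof that a loss of $\kappa\sqrt c$ is unavoidable only shifts the two competing surfaces by constants near each $\theta_a$. For $s>2$, therefore, ignorance of their shapes costs nothing more at this order.

The proof also shows where to simulate. For $J=1$ and $s>2$, a design attaining (5) spends a budget fraction $\mu_1\Lambda_1\sqrt{c/(2\Gamma_0)}$ at $\theta_1$, divided between $i_0$ and $j_1$ in proportion to their standard deviations. All other simulation, including simulation near $\theta_0$, takes a fraction $o(\sqrt c)$. This design does not depend on $s$, $h$, or $H$.

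Theorem 3 concerns the limit $T\to\infty$ followed by $c\to0$. We do not identify the leading constants in (b) and (c).

## 6 AN EXAMPLE

Consider the test problem of Kim and Song (2022) without its grid. There are two exponential inputs with unit costs and true means $\theta_0=(1.6,1.4)$ in $\Theta=[1,3]\times[1,2]$. The ten surfaces are $y_i(\theta)=(z-10\sqrt i)^2$, where $z=5\theta^1+2.5\theta^2$. Then $i_0=1$ and $\{\Delta\le0\}=\{z\ge5(1+\sqrt2)\}$. Each
$$D_\ell(\theta)=\log(\theta^\ell/\theta_0^\ell)+\theta_0^\ell/\theta^\ell-1$$
has a positive second derivative in $\theta^\ell$ on $\Theta$.

Let $r=5(1+\sqrt2)/11.5$. At $\theta_1=r\theta_0$ we have $\Delta=0$ and $D_1=D_2$, so this common value bounds $g$ on the simplex. By convexity, the bound is attained exactly when the gradient of $\beta^\top\mathbf D$ at $\theta_1$ is parallel to $(5,2.5)$. Hence Assumption 5 holds with $J=1$, $j_1=2$, and
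$$\beta^*=\Big(\frac{16}{23},\frac7{23}\Big),\qquad\Gamma_0=\log r+\frac1r-1\approx1.156\times10^{-3},\qquad\mu_1=\frac{r-1}{230(\sqrt2-1)r^2}\approx4.73\times10^{-4}.$$
If $\lambda_i\equiv2$, then $\kappa/\Gamma_0\approx0.079$. Table 1 lists the orders given by Theorem 3.

Table 1: Order of the loss in rate when $d=2$.

| Smoothness | Optimal design | Uniform simulation |
|---|---|---|
| $s=1$ | $c^{2/5}$ | $c^{1/4}$ |
| $s=2$ | $c^{1/2}$ | $c^{1/3}$ |
| $s=3$ | $c^{1/2}$, with constant $\kappa$ | $c^{3/8}$ |

## A APPENDIX: PROOFS FOR SECTIONS 3 AND 4

Write $I_T:=I(\beta_T,\alpha_T;\cdot)$, and let $S_T(\omega)$ be the log-likelihood ratio of $\omega_0$ against $\omega$. The rule's choices contribute factors that do not depend on $\omega$, so $\Pi_T(d\omega)\propto e^{-S_T(\omega)}\Pi_0(d\omega)$.

**Lemma 1** Under Assumptions 1 and 2, fix a rule, $\eta'\in C(\Theta)^k$, and $\delta>0$. Almost surely,
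$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta,\ \|\eta-\eta'\|\le\delta}|S_T(\theta,\eta)/T-I_T(\theta,\eta)|\le C\delta,$$
where $C$ depends only on the costs and the $\lambda_i$.

*Proof.* Let $t(T)\le T/\min(c,c_1,\dots,c_L)$ be the number of completed sampling steps. If step $t$ is a replication at $(i,x)$, let $\xi_t$ be its standardized error and put $v_t(\eta):=(\eta_i(x)-y_i(x))/\lambda_i(x)$. At a data step, put $v_t:=0$ and let $\xi_t$ be an unused independent standard normal variable. Then
$$S_T(\theta,\eta)-TI_T(\theta,\eta)=\sum_\ell U_\ell(m_\ell,\theta)-\sum_{t\le t(T)}v_t(\eta)\xi_t,$$
where $U_\ell(m,\theta):=\sum_{j\le m}\{\log(f^\ell_{\theta_0^\ell}/f^\ell_{\theta^\ell})(Z^\ell_j)-c_\ell D_\ell(\theta)\}$.

The Glivenko-Cantelli property gives $\sup_\theta|U_\ell(m,\theta)|=o(m)$. By differencing, the summands are bounded in $\theta$ for all large $j$, and hence, being i.i.d., for every $j$ almost surely. Therefore $\max_{m\le T/c_\ell}\sup_\theta|U_\ell(m,\theta)|=o(T)$.

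The martingale $\sum_{t\le n}v_t(\eta')\xi_t$ has increments with bounded conditional variances, so it is $o(n)$ almost surely. Replacing $\eta'$ by $\eta$ changes it by at most $\delta\sum_{t\le n}|\xi_t|/\min_{i,x}\lambda_i(x)$. The strong law completes the proof. ∎

*Proof of Theorem 1.* Applying Lemma 1 to finite nets of $\mathcal Y$ with radii tending to zero gives $\sup_\Omega|S_T/T-I_T|\to0$. The functions $I(\beta,\alpha;\cdot)$, over all feasible designs, are equicontinuous on the compact set $\Omega$. We claim that every nonempty open $O\subset\Omega$ satisfies
$$-\frac1T\log\int_Oe^{-S_T}d\Pi_0=\inf_OI_T+o(1).\tag{6}$$
The inequality $\ge$ is immediate. For the reverse, cover $\Omega$ by finitely many open sets on which every $I_T$ oscillates by at most $\delta$. Their nonempty intersections with $O$ have prior masses bounded below by a positive constant. On one of these intersections, $I_T\le\inf_OI_T+\delta$. Restricting the integral to it and letting $\delta\to0$ proves (6).

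Let $A'$ be the open set of states in which $i_0$ is the only optimum. Both $\Omega$ and $A'$ contain $\omega_0$, where $I_T=0$. Thus (6) gives
$$\Pi_T(A)=e^{-TR(\beta_T,\alpha_T)+o(T)},\qquad\Pi_T(A')=e^{-o(T)}.$$
If $i_T^*=i_0$, then $1-P_T^*=\Pi_T(A)$. Otherwise $\Pi_T(A')\le1-P_T^*\le\Pi_T(A)$, so along such budgets both sides of (1) tend to zero. Both assertions follow. ∎

*Proof of Proposition 1.* Fix $N$. Choose distinct points $x_1,\dots,x_N$ with $\max_\ell D_\ell(x_b)<1/N$. Choose continuous $\phi_b:\Theta\to[0,1]$ with disjoint supports and $\phi_b(x_b)=1$. Obtain $\eta^{ib}$ from $y$ by adding $(2\|y\|+1)\phi_b$ to its $i$th component. The state $(x_b,\eta^{ib})$ has an open neighborhood $O_{ib}$, disjoint from $\Omega_i$, on which $\max_\ell D_\ell<1/N$ and $\|\eta-\eta^{ib}\|<1/N$. Each $O_{ib}$ has positive prior mass.

For $i=i_T^*$, some $b$ satisfies $\alpha_{i,T}(\operatorname{supp}\phi_b)\le1/(cN)$. Then $I_T\le C/N$ on $O_{ib}$, and Lemma 1 gives $S_T\le C'T/N$ there for large $T$. The constants do not depend on $N$. The normalizing constant $\int e^{-S_T}d\Pi_0$, indexed by sampling steps, is a nonnegative supermartingale and so is almost surely bounded. Hence $\limsup_T-T^{-1}\log(1-P_T^*)\le C'/N$ for every $N$. ∎

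*Proof of Theorem 2.* The function $I$ is bounded over states and feasible designs, so $\Gamma(c)<\infty$. If every $\beta_\ell>0$ and every $\alpha_i$ has full support, then $I$ vanishes only at $\omega_0$. Since $\omega_0$ lies outside the compact closure of $A$, we get $\Gamma(c)>0$. The upper bound on the rate follows from Theorem 1.

Now consider Algorithm 1. Normal tail bounds and the Borel-Cantelli lemma give $\max_{i,\,b\le r}|\widehat y_i(x_b)-y_i(x_b)|\to0$. Also, $F_\ell(\theta_0)-F_\ell\to D_\ell$ uniformly, so
$$\sum_\ell D_\ell(\widehat\theta)\le\min_{b\le r}\sum_\ell D_\ell(x_b)+o(1)\to0.$$
Hence $\widehat\theta\to\theta_0$, $\widehat D_\ell\to D_\ell$ uniformly, and eventually $\widehat i=i_0$.

Because $A$ is open, the listed states that belong to $A$ are dense in its compact closure. By equicontinuity, the smallest right-hand side in Step 3 differs from $R$ by $o(1)$, uniformly over feasible designs on $x_1,\dots,x_r$. The functions $(\eta_i-y_i)^2/\lambda_i^2$, $\eta\in\mathcal Y$, are also equicontinuous. Moving the simulation mass of any feasible design to the nearest of $x_1,\dots,x_r$ therefore changes $R$ by $o(1)$, again uniformly. Thus the design chosen at stage $r$ has rate $R_r\to\Gamma(c)$.

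The function $R$ is nondecreasing, positively homogeneous, and superadditive. If $r$ stages are complete at budget $T$, then $T=r^4/4+O(r^3)$ and $TR(\beta_T,\alpha_T)\ge\sum_{j\le r}j^3R_j$. So $R(\beta_T,\alpha_T)\to\Gamma(c)$, and Theorem 1 gives the rate and consistency.

Finally, under any rule $P_T^*<1$ at every finite $T$, because $A$ and $A'$ have positive posterior mass. Hence $T_\delta\to\infty$, and the claims about $T_\delta$ follow by inverting those about the rate. ∎

## B APPENDIX: PROOF OF THEOREM 3

We use two classical facts.

* *Minimax theorem* (Sion 1958). For a continuous concave-convex function on a product of convex sets, one of which is compact, the supremum and infimum may be interchanged.
* *Debreu's lemma* (Debreu 1952). If a symmetric matrix $G$ is positive definite on $v^\perp$, then $G+Cvv^\top$ is positive definite for large $C$.

The first gives a probability measure $q$ on the closure of $\{\Delta<0\}$ with $\int D_\ell\,dq\le\Gamma_0$ for all $\ell$. Then $\int D_*\,dq\le\Gamma_0$, so $q$ is supported on $\theta_1,\dots,\theta_J$. Thus $Q\ne\emptyset$.

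Below, $C$ denotes constants independent of $c$, and $\bar\lambda:=\max_{i,x}\lambda_i(x)$.

### B.1 Two Lemmas

For a cube $B\subset\Theta$, let $|w|_B$ be the root mean square of $w$ over $B$.

**Lemma 2** There is $C_0=C_0(d,s,H)$ such that, if $B$ has side $r$ and $\|w\|_{C^s}\le2H$, then $\sup_B|w|\le C_0(|w|_B+r^s)$. If $s>1$, the same bound holds for $r\sup_B|\nabla w|$.

*Proof.* Let $P$ be the Taylor polynomial of $w$ of degree $\lceil s\rceil-1$ at the center of $B$. On $B$, we have $|w-P|\le Cr^s$, and also $r|\nabla(w-P)|\le Cr^s$ if $s>1$. Rescale $B$ to the unit cube. Equivalence of norms on polynomials of fixed degree gives $\sup_B|P|+r\sup_B|\nabla P|\le C|P|_B\le C(|w|_B+r^s)$. ∎

We combine Lemma 2 with the following observation. If $\alpha$ gives each solution mass at least $m$ spread uniformly on $B$, then
$$V(\alpha;u)\ge\frac{m\,|u_i-u_j|_B^2}{4\bar\lambda^2}\quad\text{for all }i,j.\tag{7}$$

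**Lemma 3** There is $\gamma>0$ with the following property. Take a sequence of designs with $\beta\to\beta^*$ in which every $\alpha_i$ dominates $M$ times Lebesgue measure, where $M\to\infty$. Take states $(\theta,y+u)\in A$ at which $I\le\Gamma_0$. Then $\|u\|\to0$, and along a subsequence $\theta\to\theta_a$ for some $a$. With $w:=u_{i_0}-u_{j_a}$ and $z:=|\theta-\theta_a|$, eventually $\Delta(\theta)<w(\theta)$ and
$$D_*(\theta)\ge\Gamma_0-(\mu_a+o(1))|w(\theta)|+\gamma z^2.\tag{8}$$

*Proof.* Since $V\le\Gamma_0$, each $u_i$ tends to zero in $L^2$. Compactness of $\mathcal Y$ gives $\|u\|\to0$. Membership in $A$ means that $y_j(\theta)-y_{i_0}(\theta)<u_{i_0}(\theta)-u_j(\theta)$ for some $j\ne i_0$. Every limit point of $\theta$ therefore satisfies $\Delta\le0$ and $D_*\le\Gamma_0$, so it is some $\theta_a$. By Assumption 5(a), eventually $j=j_a$, which gives $\Delta(\theta)<w(\theta)$.

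The function $D_*+\mu_a\Delta+C\Delta^2$ has zero gradient at $\theta_a$. By Debreu's lemma its Hessian there is positive definite for large $C$, so it is at least $\Gamma_0+\gamma z^2$ nearby. The map $t\mapsto\mu_at+Ct^2$ is increasing near zero, and both $\Delta(\theta)$ and $w(\theta)$ tend to zero. This proves (8). ∎

### B.2 Lower Bounds on the Optimal Rate

Each design constructed here meets the conditions of Lemma 3 and has $R\le g(\beta)<\Gamma_0$. For each $c$, choose a state $(\theta,y+u)\in A$ with $I\le\min\{R+c,\Gamma_0\}$. It suffices to bound $I$ along a subsequence of an arbitrary sequence $c\to0$, with constants independent of the sequence. We may therefore use the conclusions and notation of Lemma 3.

**Part (a).** Put $\epsilon:=\sqrt c$, $M:=\log(1/\epsilon)$, and $r_0:=M\sqrt\epsilon$. Fix $n_1,\dots,n_J>0$ and $\nu\in\mathbb R_+^L$.

The simulation design has two components. The first places mass $n_a/\epsilon$ at each $\theta_a$, divided between $i_0$ and $j_a$ in proportion to $\lambda_{i_0}(\theta_a)$ and $\lambda_{j_a}(\theta_a)$. By the Cauchy-Schwarz inequality, it contributes at least $n_aw(\theta_a)^2/(2\epsilon\Lambda_a^2)$ to $V$.

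The second component, $\alpha'$, gives every solution $M$ times Lebesgue measure. It also gives every solution mass $M/r^2$, spread uniformly on the cube of side $r$ centered at $\theta_a$, for every $a$ and every $r\in\{r_0,2r_0,4r_0,\dots\}$ for which the cube lies in $\Theta$. Thus $|\alpha'|=O(M+M/r_0^2)=o(1/\epsilon)$.

Let $\alpha$ be the sum of the two components, and set
$$\beta:=(1-K\epsilon)\beta^*+\epsilon\nu,\qquad K:=\mathbf 1^\top\nu+\epsilon|\alpha|=\mathbf 1^\top\nu+\sum_bn_b+o(1).$$
This design is feasible for small $c$, and
$$\beta^\top\mathbf D(\theta)=D_*(\theta)+\epsilon\{\nu^\top\mathbf D(\theta_a)-K\Gamma_0\}+o(\epsilon).\tag{9}$$

Write $V':=V(\alpha';u)$. The smallest of the cubes about $\theta_a$ that contains $\theta$ has a side $r$ satisfying $z/\sqrt d\le r\le\max\{r_0,4z\}$. Lemma 2 and (7) give
$$|w(\theta)-w(\theta_a)|\le Cz\big(\sqrt{V'/M}+r^{s-1}\big)\le\frac C{\sqrt M}(z^2+V')+C(z^s+r_0^s).$$
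Since $s>2$ and $z\to0$, the right side is $o(1)(z^2+V')+o(\epsilon)$. Inserting this into (8) yields
$$D_*(\theta)+V'\ge\Gamma_0-(\mu_a+o(1))|w(\theta_a)|-o(\epsilon).$$
Add the contribution of the first component, minimize the resulting quadratic in $|w(\theta_a)|$, and use (9). We obtain
$$\liminf_{c\to0}\frac{\Gamma(c)-\Gamma_0}{\sqrt c}\ge\min_a\Big\{\nu^\top\mathbf D(\theta_a)-\Gamma_0\mathbf 1^\top\nu-\Gamma_0\sum_bn_b-\frac{\mu_a^2\Lambda_a^2}{2n_a}\Big\}.$$
The right side is the minimum, over probability vectors $q$, of
$$\sum_\ell\nu_\ell\Big(\sum_aq_aD_\ell(\theta_a)-\Gamma_0\Big)-\sum_a\Big(\Gamma_0n_a+\frac{q_a\mu_a^2\Lambda_a^2}{2n_a}\Big).$$
This expression is concave in $(\nu,n)$ and linear in $q$. Its supremum over $(\nu,n)$ is $+\infty$ if $q\notin Q$, and is $-\sqrt{2\Gamma_0}\sum_a\sqrt{q_a}\mu_a\Lambda_a$ if $q\in Q$. The minimax theorem now shows that the lower limit is at least $-\kappa$.

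**Part (b).** Put $\epsilon:=c^{1/(2+\rho)}$, $\sigma:=1/(2C_0)$, and $M_0:=16\bar\lambda^2\max_a\mu_a/\sigma^2$. For a constant $C_1$ specified below, define the slabs
$$E_a(t):=\{x:\ |x-\theta_a|^2\le C_1t,\ \ |\nabla\Delta(\theta_a)^\top(x-\theta_a)|\le C_1t\}.$$
For $t$ below a small constant $t_0$, cover $E_a(t)$ by lattice cubes of side $(\sigma t)^{1/s}$ contained in $\Theta$. Since $s\le2$, a volume comparison bounds their number by
$$Ct^{(d-1)/2}(t+t^{1/s})\,t^{-d/s}=O(t^{-\rho}).$$

For every $a$ and every $t\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ below $t_0$, give every solution mass $M_0/t$ uniformly on each such cube. Add $\log(1/\epsilon)$ times Lebesgue measure. Then $|\alpha|=O(\epsilon^{-1-\rho})$, so $c|\alpha|=O(\epsilon)$. Take $\beta:=(1-c|\alpha|)\beta^*$. Since $I\ge D_*(\theta)+V-O(\epsilon)$, it is enough to prove
$$D_*(\theta)+V\ge\Gamma_0-2\mu_a\epsilon.\tag{10}$$

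We may assume $D_*(\theta)<\Gamma_0$. Then $0<\Delta(\theta)<w(\theta)$, and (8) eventually gives
$$D_*(\theta)\ge\Gamma_0-2\mu_aw(\theta)+\gamma z^2.$$
If $w(\theta)<\epsilon$, this proves (10).

Otherwise, choose the dyadic $t$ with $t\le w(\theta)<2t$; eventually $t<t_0$. Then $z^2\le4\mu_at/\gamma$. Taylor's theorem also gives $|\nabla\Delta(\theta_a)^\top(\theta-\theta_a)|\le\Delta(\theta)+Cz^2\le Ct$. Hence $\theta\in E_a(t)$ for a constant $C_1$ that does not depend on the design.

On the covering cube $B$ containing $\theta$, Lemma 2 gives $t\le C_0(|w|_B+\sigma t)$, so $|w|_B\ge\sigma t$. By (7),
$$V\ge\frac{M_0\sigma^2t}{4\bar\lambda^2}\ge4\mu_at\ge2\mu_aw(\theta).$$
This proves (10), and therefore $\Gamma(c)\ge\Gamma_0-O(\epsilon)$.

**Part (c).** Put $\epsilon:=c^{1/(2+d/s)}$, and give each solution the constant density $M_0\sigma^{-d/s}\epsilon^{-1-d/s}$. Again $c|\alpha|=O(\epsilon)$, and we take $\beta:=(1-c|\alpha|)\beta^*$. Every cube in $\Theta$ of side $(\sigma t)^{1/s}$ with $t\ge\epsilon$ has mass at least $M_0/t$. The proof of (10) therefore applies for any $s>0$, with $B$ centered at $\theta$. Thus $\Gamma^{\rm u}(c)\ge\Gamma_0-O(\epsilon)$.

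### B.3 Upper Bounds on the Optimal Rate

Take feasible designs with $R\ge\Gamma(c)-c$. For part (c), take uniform designs with $R\ge\Gamma^{\rm u}(c)-c$. Section B.2 and the bound $R\le g(\beta)$ give $g(\beta)\to\Gamma_0$. Since $g$ is continuous and $\beta^*$ is unique, $\beta\to\beta^*$. Every $q\in Q$ satisfies
$$\sum_aq_a\beta^\top\mathbf D(\theta_a)\le\Gamma_0\mathbf 1^\top\beta\le\Gamma_0-c\Gamma_0|\alpha|.\tag{11}$$
We bound $R$ by averages of $I$ over states in the closure of $A$. The states are chosen so that the last term of (11) cancels the simulation information.

**Part (a).** Let $q$ attain the maximum defining $\kappa$, and consider only indices with $q_a>0$. Put $\epsilon:=\sqrt c$ and $e_a:=\nabla\Delta(\theta_a)/|\nabla\Delta(\theta_a)|^2$. Fix $\delta\in(0,1/2)$. Choose smooth $\phi_a:\Theta\to[0,1]$, equal to one near $\theta_a$, with disjoint supports on which $\lambda_i^2\ge\lambda_i^2(\theta_a)/(1+\delta)$ for every $i$.

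To a function $w$ supported in $\operatorname{supp}\phi_a$, associate the perturbation
$$u_{i_0}=w\,\lambda_{i_0}(\theta_a)/\Lambda_a,\qquad u_{j_a}=-w\,\lambda_{j_a}(\theta_a)/\Lambda_a,$$
with all other components zero. It satisfies
$$V(\alpha;u)\le\frac{1+\delta}{2\Lambda_a^2}\sum_i\int w^2\,d\alpha_i.\tag{12}$$
If $\|w\|_{C^s}\le h$, $\theta'$ is near $\theta_a$, and $\Delta(\theta')<w(\theta')$, then $(\theta',y+u)\in A$.

Take
$$t_a:=\Lambda_a\sqrt{\frac{2\Gamma_0}{(1+\delta)q_a}},\qquad w:=\epsilon t_a\phi_a,\qquad\theta':=\theta_a+(1-\delta)\epsilon t_ae_a.$$
Then $\Delta(\theta')=(1-\delta)\epsilon t_a+O(\epsilon^2)$, so the state lies in $A$ for small $c$. Because $\beta\to\beta^*$,
$$\beta^\top\mathbf D(\theta')=\beta^\top\mathbf D(\theta_a)-(1-\delta)\epsilon t_a\mu_a+o(\epsilon).$$
By (12), $q_aV\le c\Gamma_0\sum_i\alpha_i(\operatorname{supp}\phi_a)$. Averaging with weights $q_a$ and using (11) gives
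$$R\le\Gamma_0-\frac{1-\delta}{\sqrt{1+\delta}}\,\kappa\epsilon+o(\epsilon).$$
Letting $\delta\to0$ completes part (a).

**Part (b), strict inequality for $s=2$ and $d\ge2$.** We add an oscillation to the preceding construction. Let $v$ be a unit vector orthogonal to $e_a$, fix $\zeta\in(0,1/2)$, and divide $t_a$ by $\sqrt{1+\zeta^2}$. Replace the state for index $a$ by two equally weighted states, given by
$$w^\pm(x):=\epsilon t_a\phi_a(x)\Big\{1\pm\zeta\sin\frac{v^\top(x-\theta_a)}{\sqrt{K\zeta\epsilon}}\Big\},\qquad\theta^\pm:=\theta_a\pm\tau\sqrt{K\zeta\epsilon}\,v+\epsilon t_a\Big(1-\delta+\frac{\zeta\tau}2\Big)e_a.$$

We choose $K$ and $\tau$ independently of $\delta$ and $\zeta$, which is possible because $t_a$ stays between fixed positive bounds. Since $\|w^\pm\|_{C^2}\le Ct_a/K+o(1)$, a large $K$ makes the perturbations admissible. The second-order Taylor remainders of $\Delta$ and $\beta^\top\mathbf D$ at $\theta^\pm$ are at most $C\tau^2K\zeta\epsilon+o(\epsilon)$. Choose $\tau\in(0,1)$ so small that $C\tau K\le t_a\min\{1,\mu_a\}/4$ for all $a$. As $\sin\tau\ge3\tau/4$,
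$$\Delta(\theta^\pm)\le\epsilon t_a(1-\delta+3\zeta\tau/4)+o(\epsilon)<\epsilon t_a(1+\zeta\sin\tau)=w^\pm(\theta^\pm).$$
Both states therefore lie in $A$.

When we average over the two signs, the terms linear in $v$ cancel. The average of $\beta^\top\mathbf D(\theta^\pm)$ is thus at most
$$\beta^\top\mathbf D(\theta_a)-\epsilon t_a\mu_a(1-\delta+\zeta\tau/4)+o(\epsilon).$$
The average of $(w^\pm)^2$ is at most $\epsilon^2t_a^2(1+\zeta^2)$, so (11) and (12) cancel the simulation information as before. Letting $\delta\to0$ and taking $\zeta=\tau/4$ yields
$$\liminf_{c\to0}\frac{\Gamma_0-\Gamma(c)}{\sqrt c}\ge\kappa\,\frac{1+\zeta\tau/4}{\sqrt{1+\zeta^2}}=\kappa\sqrt{1+\tau^2/16}>\kappa.$$

**Part (b), order of the loss.** Fix $q\in Q$, labeled so that $q_1>0$, and let $e$ be the unit vector along $\nabla\Delta(\theta_1)$. For small $\epsilon$, consider all points $\theta'=\theta_1+te+v$ such that

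* $t\in[\epsilon,2\epsilon]\cap(\epsilon+\epsilon^{1/s}\mathbb Z)$, and
* $v$ belongs to a cubic lattice in $e^\perp$ through the origin with spacing $\epsilon^{1/s}$, and $|v|\le\delta\sqrt\epsilon$.

These points are $\epsilon^{1/s}$-separated, and their number $N$ is at least $(\delta/\sqrt d)^{d-1}\epsilon^{-\rho}$.

The set is symmetric in $v$, so the terms linear in $v$ cancel on averaging. The derivative of $\beta^\top\mathbf D$ at $\theta_1$ along $e$ tends to $-\mu_1|\nabla\Delta(\theta_1)|<0$, and the Taylor remainder is at most $C(\epsilon^2+\delta^2\epsilon)$. For a small fixed $\delta$, there is therefore $\gamma'>0$ such that, for small $c$ and $\epsilon$,
$$\frac1N\sum_{\theta'}\beta^\top\mathbf D(\theta')\le\beta^\top\mathbf D(\theta_1)-\gamma'\epsilon.\tag{13}$$
All the points also satisfy $\Delta(\theta')<C_2\epsilon$ for a constant $C_2$.

Let $\phi:\mathbb R^d\to[0,1]$ be smooth, supported in the unit ball, and equal to one at the origin. For each $\theta'$, perturb only $y_{i_0}$, by
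$$u_{i_0}(x):=C_2\epsilon\,\phi\Big(\frac{x-\theta'}{K\epsilon^{1/s}}\Big).$$
Its Hölder norm is at most $CK^{-s}+o(1)$, which is below $h$ for a large fixed $K$. Thus $(\theta',y+u)\in A$. By separation, each $x$ belongs to a bounded number of the supports. The average of $V$ over the $N$ states is consequently at most $C\epsilon^2|\alpha|/N\le C_3\epsilon^{2+\rho}|\alpha|$.

Give these states total weight $q_1$. For $a\ne1$, give weight $q_a$ to $(\theta_a,y)$, which lies in the closure of $A$. By (11) and (13),
$$R\le\Gamma_0-q_1\gamma'\epsilon+(C_3\epsilon^{2+\rho}-c\Gamma_0)|\alpha|.$$
The choice $\epsilon=(c\Gamma_0/C_3)^{1/(2+\rho)}$ removes the last term. Since $c=o(\epsilon)$, part (b) follows.

**Part (c).** Use the single point $\theta'=\theta_1+\epsilon e$ and the same bump, which is admissible for every $s>0$. Inequality (13) holds with $N=1$. The bump's support has volume $O(\epsilon^{d/s})$, so a uniform design has $V\le C_3\epsilon^{2+d/s}|\alpha|$. The preceding argument applies with $d/s$ in place of $\rho$. ∎
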